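# Which Half-Spaces Must Be Kept? A Cube Law for Equilibrium Problems and Countable Strict Pseudocontractions in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** The strongly convergent scheme of Chen, Shen, and Cui, as printed, projects onto the newest half-space only, while its proof needs all of them. We let the scheme keep the newest half-space and those indexed by a prescribed set with gaps $g_1,g_2,\dots$. We work under their hypotheses and assume in addition that the bifunction vanishes or that the Mann parameters have bounded variation. In finite dimension, the scheme solves every such problem exactly when $\sum_j\theta^{g_j}=\infty$ for all $\theta\in(0,1)$. In infinite dimension, the exact condition is $\sum_j\theta^{g_j^3}=\infty$ for all $\theta\in(0,1)$. If half-spaces are kept independently at random, with nonincreasing and nonsummable probabilities, each problem is solved almost surely, without the additional assumption.

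## 1. Introduction

Throughout, $H\neq\{0\}$ is a real Hilbert space and $C\subset H$ is nonempty, closed, and convex. A mapping $T:C\to C$, with fixed point set $F(T)$, is a $\kappa$-strict pseudocontraction, $0\le\kappa<1$, if
$$\|Tx-Ty\|^2\le\|x-y\|^2+\kappa\|(I-T)x-(I-T)y\|^2\quad\forall x,y\in C.\tag{1.1}$$
For $f:C\times C\to\mathbb R$, we write $\mathrm{EP}(f)$ for the set of $z\in C$ with $f(z,y)\ge0$ for all $y\in C$, and $J_r$ for the resolvent of $f$ (see Lemma 2.1).

Chen, Shen, and Cui [1] considered data of the following kind, which we call an *admissible problem*.

- **(H1)** $f(x,x)=0$; $f(x,y)+f(y,x)\le0$; $f$ is upper hemicontinuous in its first variable, and convex and lower semicontinuous in its second.
- **(H2)** The $T_n$ are $\kappa$-strict pseudocontractions satisfying the condition of Aoyama et al. [2]: $\sum_n\sup_B\|T_{n+1}-T_n\|<\infty$ for bounded $B\subset C$. Their limit $T$ satisfies $F(T)=\bigcap_nF(T_n)$, and $\Omega:=F(T)\cap\mathrm{EP}(f)\ne\emptyset$.
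- **(H3)** $x_0\in C$, $\kappa+\delta<\alpha_n<1-\delta$ for some $\delta>0$, $\inf r_n>0$, and $\sum_n|r_{n+1}-r_n|<\infty$.

We call the problem *regular* if, moreover, $f=0$ or $\sum_n|\alpha_{n+1}-\alpha_n|<\infty$.

Fix $A\subset\mathbb N=\{1,2,\dots\}$, put $x_1=x_0$, and define
$$\begin{gathered}S_n=J_{r_n}\big(\alpha_nI+(1-\alpha_n)T_n\big),\qquad H_n=\{z\in H:\|S_nx_n-z\|\le\|x_n-z\|\},\\ C_{n+1}=C\cap H_n\cap\bigcap_{k\in A,\ k<n}H_k,\qquad x_{n+1}=P_{C_{n+1}}x_0.\end{gathered}\tag{1.2}$$
For $A=\emptyset$ this is scheme (4.1) of [1] as printed. The proof in [1] uses $C_{n+1}\subset C_n$, so $A=\mathbb N$ was evidently intended. That choice gives the shrinking projection method of Takahashi, Takeuchi, and Kubota [3]; see also Chancelier [4]. It is natural to ask which sets $A$ repair the printed scheme.

Several ways of saving constraints are known. Haugazeau's method and the CQ method [5, 6] replace the past by one aggregated half-space. Topkis [7] and Eaves and Zangwill [8] gave conditions under which inactive cuts may be dropped, and Combettes [9] developed a general outer approximation framework. These methods use the computed iterates to decide what is kept, so that progress already made is protected. In (1.2) the choice is made in advance, and $\|x_n-x_0\|$ can return to zero infinitely often. We know of no earlier characterization of the successful choices.

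In this paper we give one. Write $A=\{k_1<k_2<\cdots\}$, $k_0=0$, and $g_j=k_j-k_{j-1}$. We prove that (1.2) converges strongly to $P_\Omega x_0$ for every regular problem in $H$ if and only if
$$\sum_j\theta^{\,g_j^{\,s}}=\infty\quad\forall\theta\in(0,1),\qquad\text{where } s=\begin{cases}1,&\dim H<\infty,\\3,&\dim H=\infty.\end{cases}\tag{1.3}$$
A finite set $A$ never satisfies (1.3). The cube arises because, during a gap of length $g$, the iteration can magnify a displacement by a factor $\exp(cg^2)$. Each step can therefore store about $g^2$ bits in new directions, and there are $g$ steps. We also prove an almost sure convergence theorem for random $A$.

## 2. Preliminaries

If $D'\subset D$ are nonempty closed convex sets, then
$$\|P_{D'}z-P_Dz\|^2\le d(z,D')^2-d(z,D)^2\quad\forall z\in H.\tag{2.1}$$
A mapping is *$\gamma$-averaged*, $0<\gamma<1$, if it equals $I+\gamma(R-I)$ with $R$ nonexpansive. The mapping $R=I+2u$ is nonexpansive if and only if
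$$\Gamma(x,x'):=\langle ux-ux',x'-x\rangle-\|ux-ux'\|^2\ge0\quad\text{for all }x,x'.\tag{2.2}$$
In that case $u$ is nonexpansive too.

**Lemma 2.1** (see [10]). *Under (H1), for $r>0$ and $x\in H$ there is a unique $z=J_rx\in C$ with $f(z,y)+r^{-1}\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The mapping $J_r$ is $\frac12$-averaged, and $F(J_r)=\mathrm{EP}(f)$.*

Adding the defining inequalities for two parameters gives
$$\|J_rx-J_{r'}x\|\le|r-r'|\,\|x-J_rx\|/r.\tag{2.3}$$

**Lemma 2.2** (see [11, Chapter 4]). *The composition of a $\frac12$-averaged and a $\gamma$-averaged mapping is $\frac1{2-\gamma}$-averaged. If the two mappings have a common fixed point, the fixed points of the composition are their common fixed points.*

**Lemma 2.3** (Kirszbraun–Valentine, see [12]). *A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*

By (1.1), $\kappa I+(1-\kappa)T_n$ is nonexpansive. Hence $\alpha_nI+(1-\alpha_n)T_n$ is $(1-\delta)$-averaged, and $S_n$ is $\frac1{1+\delta}$-averaged and fixes $\Omega$. In particular $\Omega\subset H_n$, so (1.2) is well defined.

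**Lemma 2.4.** *For a regular problem, put $\sigma=\delta/2$. Then $S_n=I+2\gamma_nu_n$, where $\sigma\le\gamma_n\le1-\sigma$ and each $u_n:C\to H$ satisfies (2.2) and vanishes on $\Omega$. Moreover, $\sum_n\sup_B\|u_{n+1}-u_n\|<\infty$ for bounded $B\subset C$, and the zero set of $u=\lim u_n$ is $\Omega$.*

*Proof.* If $f=0$, then $J_r=P_C$. Take $u_n=\frac{1-\kappa}2(T_n-I)$ and $\gamma_n=\frac{1-\alpha_n}{1-\kappa}$.

Otherwise take $\gamma_n=\frac1{1+\delta}$ and $u_n=(S_n-I)/(2\gamma_n)$. Summability follows from (H2), (H3), (2.3), and the bounded variation of $\{\alpha_n\}$. The limit of $S_n$ is $J_r(\alpha I+(1-\alpha)T)$, where $r=\lim r_n$ and $\alpha=\lim\alpha_n$. Its fixed point set is $\Omega$ by Lemma 2.2. ∎

If $x_0\in\Omega$, then $x_n=x_0$ for all $n$. Otherwise, after a translation and a dilation, we may assume in the convergence proofs that
$$x_0=0,\qquad p=P_\Omega0,\qquad\|p\|=1.$$
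Since $p\in C_n$ (with $C_1=C$), the characterization of the projection gives
$$\|x_n-p\|^2\le1-\|x_n\|^2.\tag{2.4}$$
Put $E_n=C\cap\bigcap_{k\in A,\,k<n}H_k$ and $w_n=P_{E_n}0$.

**Lemma 2.5.** *For an admissible problem, $w_n$ converges strongly to a point $w$. If $w\in\Omega$, then $x_n\to p$.*

*Proof.* The sets $E_n$ decrease and contain $p$, so $\{w_n\}$ is Cauchy by (2.1). Since $C_{n+1}\subset E_n$, we have $\|x_{n+1}\|\ge\|w_n\|$. If $w\in\Omega$, then $\|w\|\ge1$, and (2.4) applies. ∎

## 3. Strong Convergence Theorems

Consider a regular problem and an infinite set $A$. Put $B=\{x\in C:\|x\|\le1\}$ and
$$V_n=\sum_{i<n}\sup_B\|u_{i+1}-u_i\|,\qquad V=\lim V_n<\infty.$$

The indices $k_{j-1}<n\le k_j$ form the $j$th *block*. On this block, $E_n$ is a fixed set $D_j$. The *variation* of the block is $\omega_j=V_{k_j}-V_{k_{j-1}+1}$, so $\sum_j\omega_j\le V$.

Within a block of length $g$, we write, for $n=k_{j-1}+1+m$,
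$$y_m=x_n,\quad v_m=u_nx_n,\quad a_m=\|v_m\|,\quad h_m(z)=\langle v_m,y_m-z\rangle+\gamma_na_m^2.$$
Then $H_n=\{h_m\le0\}$ and
$$y_0=P_{D_j}0,\qquad y_{m+1}=P_{D_j\cap\{h_m\le0\}}0\quad(0\le m<g).\tag{3.1}$$
By (2.2) and (2.4),
$$y_m\in B,\qquad a_m\le1,\qquad h_m(p)\le-\sigma a_m^2,\qquad d(x_n,H_n)\ge\sigma a_m.\tag{3.2}$$

The first step is to show that residuals decay at most exponentially within a block.

**Lemma 3.1.** *Let $a_0>0$ and $\varepsilon=\frac\sigma{12}(\frac\sigma4)^{2g}a_0^2$. If $\omega_j\le\varepsilon$, then $a_m\ge\varepsilon$ for $0\le m<g$.*

*Proof.* The operators used in the block differ by at most $\varepsilon$ on $B$. So (2.2) and (3.2) give, for $l,m<g$,
$$\langle v_l,y_m-y_l\rangle+\langle v_m,y_l-y_m\rangle\ge\|v_l-v_m\|^2-6\varepsilon.$$
Suppose that $a_l\ge(\sigma/4)^ga_0$ and $h_l(y_m)\ge0$. Then $6\varepsilon\le\sigma a_l^2/2$, and the first inner product is at most $(1-\sigma)a_l^2$. Hence
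$$\langle v_m,y_l-y_m\rangle\ge\tfrac\sigma2a_l^2-2a_la_m+a_m^2.$$
The left side is at most $2a_m$. If also $h_m(y_l)\ge0$, it is at most $a_m^2$. Therefore
$$a_m\ge\tfrac\sigma8a_l^2,\qquad\text{and}\qquad a_m\ge\tfrac\sigma4a_l\ \text{ if }h_m(y_l)\ge0.\tag{3.3}$$

Call $l$ a *record* if $\|y_{l+1}\|>\max_{i\le l}\|y_i\|$. The index $0$ is a record, since $h_0(y_0)>0$. Let $1\le m<g$, and let $l$ be the last record before $m$. Then $\|y_m\|\le\|y_{l+1}\|$.

We claim that $h_l(y_m)\ge0$. Otherwise $y_m=y_{l+1}$ by (3.1), and the constraint $h_l\le0$ is inactive at this point. Thus $y_{l+1}=P_{D_j}0=y_0$, which is impossible for a record.

If $m$ is itself a record, then $\|y_l\|<\|y_{m+1}\|$, so $h_m(y_l)>0$ by (3.1). By induction and the second part of (3.3), every record $l$ satisfies $a_l\ge(\sigma/4)^la_0$. The first part of (3.3) now gives the assertion. ∎

**Theorem 3.2.** *If $A$ satisfies (1.3), then for every regular problem in $H$ the sequence (1.2) converges strongly to $P_\Omega x_0$.*

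*Proof.* By Lemma 2.5, it suffices to rule out $w\notin\Omega$. Assume $w\notin\Omega$, and let $N_g$ be the number of blocks of length $g$. We show that
$$N_g\le\exp(cg^s)\quad\forall g\ge1\tag{3.4}$$
for some constant $c$. Then $\sum_j\theta^{g_j^s}=\sum_gN_g\theta^{g^s}<\infty$ for $\theta<e^{-c}$, contrary to (1.3).

Each block starts at a point $w_n$, and $u_nw_n\to uw\ne0$. So, apart from finitely many blocks, which we discard, $a_0\ge\|uw\|/2$. By Lemma 3.1, there is $L\ge2$, independent of $g$, such that every remaining block of length $g$ with $\omega_j\le L^{-g}$ has $a_m\ge L^{-g}$ for all $m<g$. Call these blocks *quiet*.

Fix $g$ and put $K=(L^2/\sigma)^g$. In a quiet block, $\sigma a_m^2\ge1/K$. If $j<j'$, then $x_{k_{j'}}\in H_{k_j}$. By (3.2), the last iterates of two quiet blocks of length $g$ therefore satisfy
$$\|x_{k_j}-x_{k_{j'}}\|\ge1/K.\tag{3.5}$$

First, let $\dim H=d<\infty$. At most $VL^g$ of the remaining blocks of length $g$ are not quiet. By (3.5) and comparison of volumes, at most $(1+2K)^d$ are quiet. This proves (3.4) with $s=1$.

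Next, let $\dim H=\infty$. Put $\eta=(9K)^{-g}$, and discard the blocks of length $g$ with $\omega_j>\eta$. There are at most $V/\eta$ of these, and the others are quiet.

By (3.2), $p$ is a Slater point for each problem in (3.1). Hence there is $\lambda_m\ge0$ such that $y_{m+1}$ minimizes $\frac12\|z\|^2+\lambda_mh_m(z)$ over $D_j$, with minimum value $\frac12\|y_{m+1}\|^2$. Testing with $z=p$ gives $\lambda_m\sigma a_m^2\le\frac12$. Thus
$$y_{m+1}=P_{D_j}(\lambda_mv_m),\qquad0\le\lambda_m\le K.\tag{3.6}$$

Sort the blocks into classes according to the integer parts of
$$V_{k_{j-1}+1}/\eta,\quad\lambda_0/\eta,\quad\dots,\quad\lambda_{g-1}/\eta.$$
There are at most $(1+V/\eta)(1+K/\eta)^g$ classes. Any two operators used in the blocks of one class differ by at most $2\eta$ on $B$.

We refine the classes $g$ times. After the refinement numbered $m$, where $0\le m<g$, the points $y_m$ belonging to one class will have diameter at most $d_m:=(9K)^m\eta$.

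For $m=0$, sort further by the integer part of $d(0,D_j)^2/\eta^2$. Since the $D_j$ are nested, (2.1) gives the required bound.

Suppose the bound holds for $m$. In each class choose one block, and let $z$ be its vector $\lambda_mv_m$. For every block of that class,
$$\|\lambda_mv_m-z\|\le K(d_m+2\eta)+\eta.$$
Now sort by the integer part of $d(z,D_j)^2/\eta^2$. As $d(z,D_j)\le\|z-p\|\le2K$, this gives at most $1+4K^2/\eta^2$ subclasses. In each of them, the points $P_{D_j}z$ have diameter at most $\eta$, by (2.1). By (3.6), the points $y_{m+1}$ then have diameter at most
$$2\big(K(d_m+2\eta)+\eta\big)+\eta\le9Kd_m=d_{m+1}.$$

Finally, $d_{g-1}=1/(9K)$, so (3.5) shows that each final class contains at most one block. The number of final classes is at most
$$(1+V/\eta)(1+K/\eta)^g(1+4K^2/\eta^2)^g.$$
Since $\log K=O(g)$ and $\log(1/\eta)=O(g^2)$, this proves (3.4) with $s=3$. ∎

**Theorem 3.3.** *Let $\{\pi_n\}\subset[0,1]$ be nonincreasing with $\sum_n\pi_n=\infty$. Put each $n$ in $A$ independently with probability $\pi_n$. Then, for each fixed admissible problem, (1.2) converges strongly to $P_\Omega x_0$ almost surely.*

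*Proof.* Both $w_n$ and $x_{n+1}$ depend only on $A\cap[1,n-1]$. Also, $w_{n+1}=x_{n+1}$ if $n\in A$, and $w_{n+1}=w_n$ otherwise. Put $b_n=\|x_{n+1}-w_n\|^2$. By (2.1),
$$\pi_n\,\mathbb E\,b_n\le\mathbb E\big(\|w_{n+1}\|^2-\|w_n\|^2\big).$$
Summing, and using the monotonicity of $\{\pi_n\}$, we obtain $\sum_n\pi_n(b_{n-1}+b_n)<\infty$ almost surely.

On this event, $x_n\to w$ and $x_{n+1}\to w$ along some subsequence. Along it,
$$\|S_nx_n-x_n\|=2d(x_n,H_n)\le2\|x_{n+1}-x_n\|\to0.$$
Pass to a further subsequence with $\alpha_n\to\alpha$, and let $r=\lim r_n$. Then $w=J_r(\alpha w+(1-\alpha)Tw)$. Lemma 2.2 gives $w\in\Omega$, and Lemma 2.5 completes the proof. ∎

## 4. Nonconvergence Theorems

In this section $C=H$, $f=0$, $\kappa=0$, $r_n=1$, $x_0=0$, and $e$ is a unit vector. All the problems constructed are therefore regular.

**Theorem 4.1.** *Suppose that $\sum_jq^{g_j}<\infty$ for some $q\in(0,1)$. Then there is a regular problem in $H$, with constant $\alpha_n$, for which (1.2) has two distinct strong cluster points.*

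*Proof.* First let $A$ be infinite, so that $g_j\to\infty$. Put $\varepsilon_{k_j}=q^{g_j-1}$, and $\varepsilon_n=0$ for $n\notin A$. Define
$$Z_n=\{x:|\langle x,e\rangle-1|\le\varepsilon_n\},\qquad T_n=2P_{Z_n}-I,\qquad\alpha_n=q.$$
Let $T$ be the reflection in the hyperplane $\langle x,e\rangle=1$. The $T_n$ are nonexpansive and $\sup\|T_n-T\|\le2\varepsilon_n$, so (H2) holds.

If $n\notin A$ and $x_n=(1-t)e$ with $0<t\le1$, then $H_n=\{z:\langle z,e\rangle\ge1-qt\}$. By induction, the $j$th block consists of the points $(1-q^m)e$, $0\le m<g_j$. Its last point lies in $Z_{k_j}$, so $H_{k_j}=H$ and the next block starts at $0$. Thus $x_{k_j}\to e$, while $x_{k_j+1}=0$.

If $A$ is finite, apply this construction to $A\cup\{2^i:i\ge1\}$. All the retained sets $H_k$ equal $H$, so $A$ generates the same sequence. ∎

In particular, the printed scheme of [1] can fail on the real line. For the next theorem we prescribe an orbit and then apply Lemma 2.3, a device familiar from the example of Genel and Lindenstrauss [13].

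**Theorem 4.2.** *Let $\dim H=\infty$, and suppose that $\sum_j\theta^{g_j^3}<\infty$ for some $\theta\in(0,1)$. Then there is a regular problem in $H$ for which (1.2) has two distinct strong cluster points.*

*Proof.* By Theorem 4.1, we may assume that $A$ is infinite. Then $g_j\to\infty$, and for all large $g$ the number of gaps of length $g$ is at most $\theta^{-g^3}$. Fix
$$q=\min\{10^{-2},\theta^{10}\},\qquad\chi=1-q/2,\qquad\mu=1/25,\qquad\nu=1/10.$$
For every $g\ge G$ we build a tree of points, with one branch available for each block of length $g$. The integer $G$ depends only on $\theta$ and is taken large enough for the estimates below.

*Step 1: the trees.* Put $\zeta=q^{g^2/3}$ and $M=\lfloor q^g/\zeta\rfloor$. All trees share the root $0$. Each node $x$ carries a number $t$, which is $1$ for the root. In tree $g$:

- there is one node of depth $1$, with $t=q(1+2^{-g})$;
- for $2\le m\le g/2$, each node of depth $m-1$ has $M$ children, with $t=q^m+i\zeta$, $0\le i<M$;
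- for $g/2<m\le g-1$, each node of depth $m-1$ has one child, with $t=q^m$.

The leaves have depth $g-1$, and their number is
$$M^{\lfloor g/2\rfloor-1}\ge q^{-g^3/10}\ge\theta^{-g^3}.\tag{4.1}$$

Choose orthonormal vectors $e_x\perp e$, one for each node of each tree. We realize the nodes recursively as points $x=(1-t)e+y$ with $y\perp e$, and define $u$ on them. Set
$$ux=\chi te-\mu y+\phi_x\ \text{ if $x$ is not a leaf},\qquad ux=-\mu y\ \text{ if $x$ is a leaf}.$$
Here $\phi_x=0$ at the root and at the leaves, $\phi_x=\psi_ge_x$ at depth $1$, and $\phi_x=\nu\|y\|e_x$ at the other nodes. The number $\psi_g>0$ is chosen below. A child $x'$ of $x$, carrying the number $t'$, is the point
$$x'=\frac{1-t'}{\chi t}\,ux,\qquad\text{so that}\qquad y'=\frac{1-t'}{\chi t}(\phi_x-\mu y).\tag{4.2}$$
We also add the point $e$, with $t=0$, $y=0$, $\phi_e=0$, and $ue=0$.

The vector $y$ of a node lies in the span of the vectors $e_{\bar x}$ of its proper ancestors $\bar x$. In particular, $\phi_x\perp y$. So, if $x$ has depth $m\ge2$ and $x'$ is its child,
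$$\frac{\|y'\|}{\|y\|}=\frac{(1-t')\sqrt{\mu^2+\nu^2}}{\chi t}\ge\frac{q^{-m}}{30}\ge100.\tag{4.3}$$

All the vectors $y$ in tree $g$ are proportional to $\psi_g$. At a given depth, the values of $t$, and those of $1-t$, agree up to a factor $1+O(q^{g/2})$. Hence the values of $\|y\|$ at the leaves agree up to a factor tending to $1$ as $g\to\infty$. Choose $\psi_g$ so that
$$\tfrac12q^{3g/4}\le\|y\|\le q^{3g/4}\quad\text{at every leaf of tree }g.\tag{4.4}$$
We have $\prod_{g/2\le m\le g-2}30q^m=q^{(3/8-o(1))g^2}$. Thus (4.2) and (4.3) give
$$\psi_g\le q^{0.35g^2},\qquad\|y\|\le q^{0.35g^2}\quad\text{at depths at most }g/2.\tag{4.5}$$

Finally, if two nodes of depth at least $2$ have different parents, then
$$|\langle y,y'\rangle|\le\tfrac25\|y\|\,\|y'\|.\tag{4.6}$$
Indeed, suppose that the parent $\bar x$ of $x$ is at least as deep as the parent of $x'$. Then $e_{\bar x}\perp y'$. By (4.2), the component of $y$ orthogonal to $e_{\bar x}$ has norm at most $\mu(\mu^2+\nu^2)^{-1/2}\|y\|\le\frac25\|y\|$. In particular, distinct nodes are distinct points, since those not covered by (4.6) have different values of $t$.

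*Step 2: $u$ satisfies (2.2).* For distinct points $x,x'$, split $\Gamma=\Gamma_\parallel+\Gamma_\perp$ according to the components along $e$ and orthogonal to $e$. Then
$$\Gamma_\perp=\mu(1-\mu)\|y-y'\|^2-(1-2\mu)\langle\phi_x-\phi_{x'},y-y'\rangle-\|\phi_x-\phi_{x'}\|^2.\tag{4.7}$$
If both points are leaves, $\Gamma_\parallel=0$. In the other cases,
$$\begin{aligned}\Gamma_\parallel&=\chi(1-\chi)(t-t')^2\ge\tfrac q4(t-t')^2&&\text{if neither is a leaf},\\ \Gamma_\parallel&=\chi t'\big(\tfrac q2t'-t\big)\ge-\tfrac{t^2}{2q}&&\text{if only $x$ is a leaf}.\end{aligned}\tag{4.8}$$
We distinguish three cases.

(a) One of the points has depth $1$ in tree $g$. If the other has depth $1$ too, we may assume that it lies in a tree $g'>g$. Then $\Gamma_\parallel\ge q^34^{-g-2}$ and $\Gamma_\perp\ge-2q^{0.7g^2}$. If the other point does not have depth $1$, the equalities in (4.8) give $\Gamma_\parallel\ge q^3/16$, and (4.7) gives $\Gamma_\perp\ge-2\psi_g$. In both situations $\Gamma\ge0$.

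(b) The points are siblings of depth at least $2$ in tree $g$. Their depth is then at most $g/2$. So $\Gamma_\parallel\ge\frac q4q^{2g^2/3}$, while $|\Gamma_\perp|=O(q^{0.7g^2})$ by (4.5). Hence $\Gamma\ge0$.

(c) In every remaining case (4.6) holds, trivially so if one point is $0$ or $e$. Therefore
$$\|y-y'\|^2\ge\tfrac35\big(\|y\|^2+\|y'\|^2\big),\qquad\|\phi_x-\phi_{x'}\|^2\le\nu^2\big(\|y\|^2+\|y'\|^2\big).$$
The inner product in (4.7) vanishes unless one point descends from the other. In that event, its modulus is at most $10^{-3}(\|y\|^2+\|y'\|^2)$ by (4.3). Consequently,
$$\Gamma_\perp\ge10^{-2}\big(\|y\|^2+\|y'\|^2\big).$$
By (4.8), $\Gamma_\parallel$ can be negative only if exactly one point, say $x$, is a leaf. Then $t=q^{g-1}$, and (4.4) gives $10^{-2}\|y\|^2\ge t^2/(2q)$. Hence $\Gamma\ge0$ again.

By Lemma 2.3, $I+2u$ extends to a nonexpansive mapping $T:H\to H$, and $Te=e$.

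*Step 3: the parameters can select any branch.* If $T_n=T$, $\alpha_n=1-\gamma$, and $x_n$ is a node $x$, then
$$H_n=\{z:\langle ux,z\rangle\ge\langle ux,x\rangle+\gamma\|ux\|^2\}.$$
Let $x'$ be a child of $x$. It is a positive multiple of $ux$, so $x'=P_{H_n}0$ when
$$\gamma=\frac{1-t'}{\chi t}-\frac{\langle ux,x\rangle}{\|ux\|^2}=\frac{t-t'+O(\|y'\|^2)}{\chi t}=\frac{1-q}{1-q/2}+o(1).$$
The last estimate is uniform over tree $g$ as $g\to\infty$, because $t'/t\to q$, $t\ge q^{g-2}$, and $\|y'\|^2\le q^{3g/2}$. Thus every child can be selected by some $\alpha_n\in(q/4,q)$.

If $x$ is a leaf, then
$$H_n=\{z:\langle y,z\rangle\le(1-\gamma\mu)\|y\|^2\}.$$
This half-space contains every other node of every tree. For the root, the nodes of depth $1$, and the nodes of other trees, we have $\langle y,y'\rangle=0$. For the remaining nodes, (4.3) and (4.4) give $\|y'\|\le2\|y\|$. As a leaf has no siblings, (4.6) yields $\langle y,y'\rangle\le\frac45\|y\|^2$, and $\frac45<1-\mu$.

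*Step 4: the orbit.* Choose $j_0$ such that $g_j\ge G$ for $j>j_0$. Put $T_n=I$ for $n\le k_{j_0}$, and $T_n=T$ afterwards. Then (H2) holds, and $H_n=H$ for $n\le k_{j_0}$.

By (4.1), we can assign distinct leaves to the blocks $j>j_0$, with the leaf of block $j$ in tree $g_j$. In block $j$, choose the $\alpha_n$ that select the branch from $0$ to its leaf. At the leaves, and for $n\le k_{j_0}$, take $\alpha_n=q/2$. Then (H3) holds with $\delta=q/4$.

By Step 3, the half-spaces retained from earlier blocks contain the whole branch of block $j$. So, by induction, the iterates follow this branch. All the retained half-spaces also contain $0$, whence $x_{k_j+1}=0$. On the other hand, $x_{k_j}$ is a leaf of tree $g_j$, so $x_{k_j}\to e$ by (4.4). ∎

Theorems 3.2, 4.1, and 4.2 give the announced characterization.

**Corollary 4.3.** *The sequence (1.2) converges strongly to $P_\Omega x_0$ for every regular problem in $H$ if and only if $A$ satisfies (1.3). If (1.3) fails, there is a regular problem for which the sequence does not even converge weakly.*

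**Remark 4.4.** For an infinite set with nondecreasing gaps, (1.3) is equivalent to $\liminf_j g_j^s/\log j=0$. For regular problems we obtain the following examples.

- Keeping every $m$th half-space works in every Hilbert space, for any fixed $m$.
- The sparse set $\{2^i,2^i+1:i\ge1\}$ also works in every Hilbert space.
- The much denser set with $g_j=\lceil\log(j+1)\rceil$ fails on the real line.
- The set with $g_j=\lceil\sqrt{\log(j+1)}\,\rceil$ works in every finite dimension and fails in $\ell^2$.

**Remark 4.5.** For $\pi_n=1/n$, we have $\mathbb E\sum_j\theta^{g_j}\le1+\sum_n\sum_{g\ge1}\pi_n\pi_{n+g}\theta^g<\infty$. Thus almost every $A$ fails on some problem, although by Theorem 3.3 each problem is solved by almost every $A$. The divergence of $\sum\pi_n$ in Theorem 3.3 is necessary: otherwise $A$ equals some fixed finite set with positive probability, and Theorem 4.1 applies.

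**Remark 4.6.** Two questions are not settled here. The problem in Theorem 4.2 uses varying $\alpha_n$, and we do not determine the exact condition in infinite dimension when $\alpha_n$ is required to be constant. Also, (1.3) remains necessary for the class of all admissible problems, but we have proved its sufficiency only for regular ones.

## References

[1] R. Chen, X. Shen, and S. Cui, "Weak and strong convergence theorems for equilibrium problems and countable strict pseudocontractions mappings in Hilbert space," *Journal of Inequalities and Applications*, vol. 2010, Article ID 474813, 2010.

[2] K. Aoyama, Y. Kimura, W. Takahashi, and M. Toyoda, "Approximation of common fixed points of a countable family of nonexpansive mappings in a Banach space," *Nonlinear Analysis*, vol. 67, pp. 2350–2360, 2007.

[3] W. Takahashi, Y. Takeuchi, and R. Kubota, "Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces," *Journal of Mathematical Analysis and Applications*, vol. 341, pp. 276–286, 2008.

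[4] J.-P. Chancelier, "A note on strong convergence to common fixed points of nonexpansive mappings in Hilbert spaces," arXiv:0909.3393, 2009.

[5] Y. Haugazeau, *Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes*, thesis, Université de Paris, 1968.

[6] K. Nakajo and W. Takahashi, "Strong convergence theorems for nonexpansive mappings and nonexpansive semigroups," *Journal of Mathematical Analysis and Applications*, vol. 279, pp. 372–379, 2003.

[7] D. M. Topkis, "Cutting-plane methods without nested constraint sets," *Operations Research*, vol. 18, pp. 404–413, 1970.

[8] B. C. Eaves and W. I. Zangwill, "Generalized cutting plane algorithms," *SIAM Journal on Control*, vol. 9, pp. 529–542, 1971.

[9] P. L. Combettes, "Strong convergence of block-iterative outer approximation methods for convex optimization," *SIAM Journal on Control and Optimization*, vol. 38, pp. 538–565, 2000.

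[10] P. L. Combettes and S. A. Hirstoaga, "Equilibrium programming in Hilbert spaces," *Journal of Nonlinear and Convex Analysis*, vol. 6, pp. 117–136, 2005.

[11] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd edition, Springer, 2017.

[12] F. A. Valentine, "A Lipschitz condition preserving extension for a vector function," *American Journal of Mathematics*, vol. 67, pp. 83–93, 1945.

[13] A. Genel and J. Lindenstrauss, "An example concerning fixed points," *Israel Journal of Mathematics*, vol. 22, pp. 81–86, 1975.
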